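# A Degree Bound for Approximating Sparse Semidefinite Programs via Low-rank Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the quality of all local minima of the factorization $X=RR^T$, $R\in\Re^{n\times r}$, of a semidefinite program (SDP) in terms of its sparsity pattern. Suppose that the data matrices are supported on a graph of maximum degree $\Delta$ and strict vector chromatic number $\chi\le\Delta+1$, and that $r>2(\Delta+1)$. Then every local minimum is at least as good as every feasible matrix that dominates $\delta$ times its own diagonal, where $\delta=O(\chi(\Delta+1)/r)$. No constraint qualification, genericity, or bound on the number of constraints is assumed, and a dense objective adds an explicit error term. For $\Delta\ge7$ and $\delta\le1/2$, the resulting rank is optimal up to an absolute constant.

If the primal is strictly feasible with margin $\delta$, the dual is strictly feasible, and subproblems are solved to second-order stationarity, then the augmented Lagrangian algorithm of Burer and Monteiro has bounded multipliers and feasible limit points with the same guarantee. For the Lovász theta SDP on graphs with at most $\mu$ edges, we show that the worst ratio of the optimum to a local optimum is $1+\Theta(\mu^2/r^3)$ when $4\sqrt\mu\le r\le\mu/4$.

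**Keywords:** semidefinite programming, low-rank factorization, sparsity, local minima, augmented Lagrangian, Lovász theta number.

## 1 Introduction

The largest semidefinite programs solved in practice are sparse, and many of the codes that solve them descend from the algorithm of Burer and Monteiro [6]. That algorithm replaces the standard-form SDP

$$f^*=\inf\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{1}$$

by the nonconvex program

$$(N_r)\qquad \min\{C\bullet RR^T: A_i\bullet RR^T=b_i,\ i=1,\dots,m,\ R\in\Re^{n\times r}\}$$

and applies an augmented Lagrangian method to it. Following Barvinok [3] and Pataki [19], the rank is taken to be $\bar r=\max\{r:r(r+1)/2\le m\}$. Burer and Monteiro observed convergence to global solutions and left a proof open. They also pointed out that, for the Lovász theta SDP, the regularity needed by their optimality conditions cannot be guaranteed.

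Much of the later theory counts constraints. Burer and Monteiro [7] showed that, at about rank $\bar r$, a nonoptimal local minimum must lie inside a face on which the objective is constant. Boumal, Voroninski, and Bandeira [4] excluded nonoptimal second-order points for almost every $C$ when $r>\bar r$ and the feasible set of $(N_r)$ is smooth, and Cifuentes [8] treated more general constraints. Waldspurger and Waters [21] showed that this rank is essentially necessary. O'Carroll, Srinivas, and Vijayaraghavan [18] showed that special objectives can defeat much larger ranks. As for the algorithm itself, Ding, Lu, and Yang [9] give a local analysis, while the global analysis of Li, Liu, Ge, and Ye [14] assumes a constant-rank condition and bounded multipliers.

A second line of work accepts a small error in exchange for a rank independent of $n$. Mei, Misiakiewicz, Montanari, and Oliveira [17] proved an $O(1/r)$ error bound when the constraints fix the diagonal of $X$ or its diagonal blocks. A recent preprint [22] bounds the gap at second-order KKT points for further families, among them weighted theta and Max-$k$-Cut relaxations.

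These results leave three questions.

**Q1** Sparsity is used in [6] to make function evaluations cheap. Does it also control the local minima, whatever the constraints may be?

**Q2** Can the algorithm of [6] be analyzed without assuming regularity, genericity, or bounded multipliers?

**Q3** Is $\bar r$ the right rank for the theta SDP, whose objective is fixed and whose constraints can be degenerate?

Our main result answers Q1. Suppose the data are supported on a graph of maximum degree $\Delta$ and strict vector chromatic number $\chi\ge2$. If $0<\delta<1$ and $r\ge\chi(\Delta+1)/\delta$, then every local minimum of $(N_r)$ is at least as good as every feasible matrix that dominates $\delta$ times its diagonal (Theorem 2.5). This rank does not depend on $n$, on $m$, or on the conditioning of the constraints. For $\Delta\ge7$ and $\delta\le1/2$ it is optimal up to a constant, including the factor $\chi$. Some error is unavoidable, since nonoptimal local minima can persist up to a rank linear in $n$ even when $\Delta=4$ (Theorem 4.1).

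For Q2, we assume primal strict feasibility with margin $\delta$, dual strict feasibility, and subproblems solved to second-order stationarity with vanishing tolerances. We then prove that the unmodified update rule of [6] keeps the multipliers bounded, drives the infeasibility to zero, and attains the same guarantee (Theorem 3.1).

The answer to Q3 is negative in both directions. At rank exactly $\bar r$, a local optimum can have value $2$ while the theta number exceeds $n/5$. Above that rank, a constant ratio on all graphs with $\mu$ edges is first reached at rank of order $\mu^{2/3}$ (Theorem 4.3). On the other hand, on random graphs of polylogarithmic degree at least $\log^2n$ with a large planted stable set, all local minima are global at polylogarithmic rank (Corollary 4.5).

The proof of the main result builds on three known devices. Projected test directions appear for diagonal constraints in [2, 17]. Removing a distortion of inner products by a power series is Krivine's idea [12], which Briët, de Oliveira Filho, and Vallentin [5] combined with vector colorings in order to round SDP solutions. Here we apply it to the second-order conditions, where it cancels the unknown off-diagonal multipliers exactly. The passage to degenerate local minima uses a standard penalization argument, as in [1].

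Section 2 develops the optimality conditions and proves the main theorem, and Section 3 treats the algorithm. Section 4 contains the lower bound and the results on the theta SDP. Section 5 discusses what remains open.

### 1.1 Notation and terminology

We write $A\bullet B=\operatorname{trace}(A^TB)$, and $A\circ B$ for the entrywise product. By the Schur product theorem, $A\circ B\succeq0$ whenever $A,B\succeq0$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The vector of ones is $e$, the standard basis vectors are $e_i$, and $J=ee^T$. The matrix $\operatorname{dg}(X)$ is obtained from $X$ by setting its off-diagonal entries to zero, and $R_i$ is the $i$-th row of $R$ written as a column. We put $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_iy_iA_i$.

## 2 The Nonlinear Formulation

This section first attaches two graph parameters to (1). We then derive a second-order condition that is insensitive to the size of the multipliers and apply it to the local minima of $(N_r)$.

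### 2.1 The SDP problem and its sparsity graph

As in [6], the $A_i$ are linearly independent. A symmetric matrix is *supported* on a graph $G=(V,E)$, $V=\{1,\dots,n\}$, if its off-diagonal entries vanish outside $E$. Its diagonal is unrestricted.

We fix a graph $G$ that supports every $A_i$, and a matrix $K\succeq0$ such that $C+K$ is supported on $G$. If $C$ itself is supported on $G$, we take $K=0$. The choice $K=\lambda_{\max}(C)I-C$ is always available, so $C$ may be dense.

Let $\Delta$ be the maximum degree of $G$, and put $h=\Delta+1$. Let $\chi$ be the least number for which some matrix $H$ satisfies

$$H\succeq0,\qquad H_{ii}=\chi-1\ \ (i\in V),\qquad H_{ij}=-1\ \ (ij\in E).\tag{2}$$

This is the strict vector chromatic number, which equals the theta number of the complement of $G$ [11]. Assigning the vertices of a regular simplex to the color classes shows that $\chi$ is at most the chromatic number. In particular $\chi\le h$. If $G$ has an edge, then $\chi\ge2$.

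For $r>2h$, define

$$\varepsilon=\frac{\chi h}{r-2h},\qquad \delta=\frac{\varepsilon}{1+\varepsilon}=\frac{\chi h}{r+(\chi-2)h}.\tag{3}$$

We will compare local minima with the value

$$f_\delta=\inf\{(C+\delta\operatorname{dg}(K))\bullet Z:\ \mathcal A(Z)=b,\ Z\succeq\delta\operatorname{dg}(Z)\}.\tag{4}$$

Since $\delta<1$, the last constraint implies $Z\succeq0$. When $Z$ has a positive diagonal, it says that the correlation matrix of $Z$ has no eigenvalue below $\delta$. Formula (4) makes sense for any parameter in $[0,1)$, is nondecreasing in that parameter, and gives $f_0=f^*$.

### 2.2 Optimality conditions

A local minimum of $(N_r)$ need not be a regular point, so we work with the augmented Lagrangian

$$\mathcal L(R,y,\sigma)=C\bullet RR^T-y^Tv+\frac\sigma2\|v\|^2,\qquad v=\mathcal A(RR^T)-b.$$

With $\tilde y=y-\sigma v$ and $\tilde S=C-\mathcal A^*\tilde y$, its derivatives in $R$ are

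$$\nabla\mathcal L=2\tilde SR,\qquad \mathcal L''[D,D]=2\tilde S\bullet DD^T+\sigma\|\mathcal A(RD^T+DR^T)\|^2.\tag{5}$$

For $\omega\ge0$, we call $R$ an *$\omega$-second-order point* of $\mathcal L(\cdot,y,\sigma)$ if $\|\tilde SR\|\le\omega$ and $\mathcal L''[D,D]\ge-2\omega\|D\|^2$ for all $D$. Sparsity supplies many directions along which the penalty term in (5) vanishes.

**Lemma 2.1** *Let $R$ be an $\omega$-second-order point. For each $i\in V$, let $P_i$ be an orthogonal projector on $\Re^r$ such that $P_iR_j=0$ whenever $j=i$ or $ij\in E$. Put $T_{ij}=\operatorname{trace}(P_iP_j)$. Then $(\tilde S+\omega I)\circ T\succeq0$.*

**Proof.** Fix $\xi\in\Re^n$. For $a=1,\dots,r$, let $D^a$ be the matrix with rows $\xi_iP_ie_a$. The matrix $R(D^a)^T+D^aR^T$ vanishes on the diagonal and on $E$, so $\mathcal A$ annihilates it. By (5), $(\tilde S+\omega I)\bullet D^a(D^a)^T\ge0$. Since $\sum_aD^a(D^a)^T=\xi\xi^T\circ T$, summing over $a$ gives $\xi^T((\tilde S+\omega I)\circ T)\xi\ge0$. ■

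For large $r$, the matrix $T/r$ can be made entrywise close to $J$. This alone is not enough, because the small discrepancies are multiplied by entries of $\tilde S$ on which we have no bound. The next proposition removes the discrepancies on the edges altogether.

**Proposition 2.2** *Let $r>2h$, and let $R$ be an $\omega$-second-order point of $\mathcal L(\cdot,y,\sigma)$ for any $y$ and $\sigma$. Then*

$$\hat S:=\tilde S+\omega I+\varepsilon\operatorname{dg}(\tilde S+\omega I+K)\succeq0.$$

**Proof.** Each $P_i$ in Lemma 2.1 must annihilate at most $h$ vectors, so we may choose it of rank exactly $r-h$. Put $B_i=rP_i/(r-h)$, which has trace $r$, and define the Gram matrix

$$\Phi_{ij}=\frac1r\operatorname{trace}\big((B_i-I)(B_j-I)\big)=\frac{r\,T_{ij}}{(r-h)^2}-1.$$

Then $\Phi\succeq0$, and each diagonal entry equals $g=h/(r-h)<1$. Hence $|\Phi_{ij}|\le g$. Writing $S'=\tilde S+\omega I$, Lemma 2.1 gives

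$$S'\circ(J+\Phi)\succeq0.\tag{6}$$

Let $H$ satisfy (2). Let $\Phi^{\circ k}$ denote the $k$-th entrywise power, with $\Phi^{\circ0}=J$, and define

$$\Psi=\sum_{k\ge0}\big(\Phi^{\circ2k}+H\circ\Phi^{\circ(2k+1)}\big),\qquad \Theta=(J+H)\circ\sum_{k\ge1}\Phi^{\circ k}.$$

Both series converge, and both sums are positive semidefinite. Their entries are

$$\Psi_{ij}=\frac{1+H_{ij}\Phi_{ij}}{1-\Phi_{ij}^2},\qquad \Theta_{ij}=\frac{(1+H_{ij})\Phi_{ij}}{1-\Phi_{ij}}.$$

It follows that $(J+\Phi)\circ\Psi=J+\Theta$. Moreover, $\Theta$ vanishes on $E$, and $\Theta_{ii}=\chi g/(1-g)=\varepsilon$.

Multiplying (6) entrywise by $\Psi$ gives $S'+S'\circ\Theta\succeq0$. The matrix $S'+K$ is supported on $G$, and therefore

$$S'\circ\Theta=(S'+K)\circ\Theta-K\circ\Theta=\varepsilon\operatorname{dg}(S'+K)-K\circ\Theta.$$

Since $K\circ\Theta\succeq0$, the result follows. ■

Weak duality now gives an inequality that we will use both for local minima and for the algorithm.

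**Proposition 2.3** *In the setting of Proposition 2.2, every symmetric $Z$ with $\mathcal A(Z)=b$ satisfies*

$$\hat S\bullet(Z-\delta\operatorname{dg}(Z))+C\bullet RR^T\le(C+\delta\operatorname{dg}(K))\bullet Z+\tilde y^Tv+\omega(\operatorname{trace}Z+\|R\|).\tag{7}$$

*There is also a constant $c$, depending only on the data, $K$, and $\varepsilon$, such that*

$$\|\tilde y\|\le c\,(1+\omega+\operatorname{trace}\hat S).\tag{8}$$

**Proof.** Because $\varepsilon(1-\delta)=\delta$, we have

$$\hat S\bullet(Z-\delta\operatorname{dg}(Z))=(\tilde S+\omega I)\bullet Z+\delta\operatorname{dg}(K)\bullet Z.$$

The definition of $\tilde S$ gives

$$\tilde S\bullet Z=C\bullet Z-C\bullet RR^T+\tilde y^Tv+\tilde S\bullet RR^T.$$

The last term is at most $\omega\|R\|$, which proves (7).

The map $S\mapsto S+\varepsilon\operatorname{dg}(S)$ does not decrease the norm. As $\hat S$ and $K$ are positive semidefinite, we get $\|\tilde S+\omega I\|\le\operatorname{trace}\hat S+\varepsilon\operatorname{trace}K$. Linear independence of the $A_i$ now gives (8). ■

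### 2.3 The local minima

Every local minimum of $(N_r)$, however degenerate, is a limit of points to which these propositions apply.

**Lemma 2.4** *If $\bar R$ is a local minimum of $(N_r)$, then there are $R^k\to\bar R$ and $\omega_k\to0$ such that, for large $k$, $R^k$ is an $\omega_k$-second-order point of $\mathcal L(\cdot,0,k)$.*

**Proof.** Take a closed ball about $\bar R$ in which no feasible point is better than $\bar R$. Let $R^k$ minimize $\mathcal L(R,0,k)+\|R-\bar R\|^4$ over this ball. The minimum is at most $C\bullet\bar R\bar R^T$. Hence every limit point $R'$ is feasible and satisfies

$$C\bullet R'R'^T+\|R'-\bar R\|^4\le C\bullet\bar R\bar R^T.$$

This forces $R'=\bar R$. So $R^k\to\bar R$, and eventually $R^k$ is an interior minimizer. The gradient and Hessian of the quartic term at $R^k$ tend to zero, which proves the claim. ■

We can now prove the main result.

**Theorem 2.5** *Let $r>2h$, and let $R$ be any local minimum of $(N_r)$. Then*

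$$f^*\le C\bullet RR^T\le f_\delta.\tag{9}$$

*If in addition some feasible $Z_0$ satisfies $Z_0\succ\delta\operatorname{dg}(Z_0)$, then there is a multiplier $y$ such that $S=C-\mathcal A^*y$ satisfies*

$$SR=0,\qquad S+\varepsilon\operatorname{dg}(S+K)\succeq0.\tag{10}$$

**Proof.** The first inequality in (9) holds because $RR^T$ is feasible. Apply (7) along the sequence of Lemma 2.4, for which $\tilde y^Tv=-k\|v\|^2\le0$. If $Z$ is feasible for (4), the first term in (7) is nonnegative. Letting $k\to\infty$ gives (9).

For $Z=Z_0$, the matrix $Z-\delta\operatorname{dg}(Z)$ is positive definite, so (7) bounds $\operatorname{trace}\hat S$ along the sequence. By (8), the vectors $\tilde y$ are bounded. Any limit point $y$ of them satisfies (10). ■

Note that the second hypothesis concerns only the convex problem. It yields multipliers at all local minima of $(N_r)$, including those where the constraint gradients are dependent. When the diagonal is normalized, (9) becomes an explicit error bound.

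**Corollary 2.6** *Let $r>2h$. Suppose every feasible matrix of (1) has diagonal entries at most $1$, and some feasible $Z_0$ satisfies $Z_0\succeq\rho I$ with $\rho\ge\delta$. Then every local minimum of $(N_r)$ satisfies*

$$C\bullet RR^T-f^*\le\frac\delta\rho\,(C\bullet Z_0-f^*)+\delta\operatorname{trace}K.$$

**Proof.** The feasible set is compact, so it contains an optimal $X^*$. The matrix $Z=(1-\delta/\rho)X^*+(\delta/\rho)Z_0$ is feasible and satisfies $Z\succeq\delta I\succeq\delta\operatorname{dg}(Z)$. Insert it in (4). ■

For feasibility problems there is no error at all.

**Corollary 2.7** *Let $r>2h$, and suppose $\mathcal A(Z)=b$ has a solution with $Z\succeq\delta\operatorname{dg}(Z)$. Then every point at which $\|\mathcal A(RR^T)-b\|^2$ has zero gradient and positive semidefinite Hessian satisfies $\mathcal A(RR^T)=b$.*

**Proof.** Take $C=K=0$, $y=0$, and $\omega=0$ in (7), which then gives $0\le-\sigma\|v\|^2$. ■

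Inequality constraints supported on $G$ are also covered. Their slack variables can be written as additional diagonal entries of $X$, and these add only isolated vertices to $G$.

## 3 The Optimization Method

We now show that the algorithm of [6] attains the guarantee of Theorem 2.5. No safeguard is added to its multiplier update.

### 3.1 The augmented Lagrangian algorithm

Fix $\gamma>1$ and $0<\eta<1$, and start from any $y^0\in\Re^m$ and $\sigma_0,\nu_0>0$. Iteration $k$ proceeds as follows.

(i) Compute an $\omega_k$-second-order point $R^k$ of $\mathcal L(\cdot,y^k,\sigma_k)$. Put $v^k=\mathcal A(R^k(R^k)^T)-b$ and $\tilde y^k=y^k-\sigma_kv^k$.

(ii) If $\|v^k\|^2<\eta\nu_k$, set $(y^{k+1},\sigma_{k+1},\nu_{k+1})=(\tilde y^k,\sigma_k,\|v^k\|^2)$.

(iii) Otherwise, set $(y^{k+1},\sigma_{k+1},\nu_{k+1})=(y^k,\gamma\sigma_k,\nu_k)$.

Steps (ii) and (iii) are the rule of [6], and step (i) specifies what it means to solve a subproblem. Any local minimizer qualifies. Under the dual hypothesis below, $\mathcal L$ is coercive in $R$, so such points exist.

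### 3.2 Convergence

**Theorem 3.1** *Let $r>2h$ and $\omega_k\to0$. Suppose that (1) has a feasible point $Z_0\succ\delta\operatorname{dg}(Z_0)$, and that $C-\mathcal A^*\hat y\succ0$ for some $\hat y$. Then the sequences $R^k$, $y^k$, and $\tilde y^k$ are bounded, and $v^k\to0$. Every limit point $(R,y)$ of $(R^k,\tilde y^k)$ satisfies (9) and (10).*

**Proof.** Choose $\beta>0$ with $Z_0-\delta\operatorname{dg}(Z_0)\succeq\beta I$ and $C-\mathcal A^*\hat y\succeq\beta I$. The second inequality gives

$$C\bullet RR^T\ge\beta\|R\|^2+\hat y^T(b+v).$$

Insert this in (7) with $Z=Z_0$, and use $\|R\|\le1+\|R\|^2$. Once $\omega_k\le\beta/2$, we obtain

$$\beta\operatorname{trace}\hat S^k+\frac\beta2\|R^k\|^2\le c_1+(\tilde y^k-\hat y)^Tv^k$$

with $c_1$ independent of $k$. By (8), there are positive constants $c_2,c_3$ such that, for all large $k$,

$$\|\tilde y^k\|+\|R^k\|^2\le c_2+c_3(\tilde y^k-\hat y)^Tv^k.\tag{11}$$

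We first bound $y^k$. This is immediate if step (ii) occurs only finitely often. Otherwise $v^k\to0$ along the iterations at which it occurs. At all but finitely many of them $c_3\|v^k\|\le1/2$, and then (11) gives

$$\|y^{k+1}\|=\|\tilde y^k\|\le2c_2+\|\hat y\|.$$

Step (iii) leaves $y^k$ unchanged, so $y^k$ is bounded.

At every iteration,

$$(\tilde y^k-\hat y)^Tv^k=(y^k-\hat y)^Tv^k-\sigma_k\|v^k\|^2\le\frac{\|y^k-\hat y\|^2}{4\sigma_0}.$$

Thus (11) bounds $\tilde y^k$ and $R^k$. If $\sigma_k\to\infty$, then $v^k=(y^k-\tilde y^k)/\sigma_k\to0$. If not, step (ii) eventually occurs at every iteration, and again $v^k\to0$.

Limit points are therefore feasible, and $(\tilde y^k)^Tv^k\to0$. Passing to the limit in (7) gives (9). Passing to the limit in Proposition 2.2 and in $\|\tilde S^kR^k\|\le\omega_k$ gives (10). ■

In particular, the feasibility of $(N_r)$ is a conclusion here, even when $r$ is far below $\bar r$.

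## 4 Two Classes of Problems

We first construct SDPs showing that (3) has the correct order. We then turn to the theta SDP, on which the augmented Lagrangian algorithm was tested in [6].

### 4.1 SDPs with poor local minima

The idea of the construction is that certain rows of $R$, which we call *pins*, contribute nothing to the objective but occupy directions that other rows need.

We use the following theorem of Marcus, Spielman, and Srivastava [16]: for every $N$, there is a 3-regular bipartite multigraph with $N$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt2$. Dividing its biadjacency matrix by $3$ gives a doubly stochastic matrix $W$, with at most three nonzero entries in each row and column, such that

$$WW^T\preceq\frac89I+\frac1{9N}J.\tag{12}$$

**Theorem 4.1** *Let $s,\ell,r$ be positive integers with $\ell\le r$, and put $N=\lceil r/\ell\rceil$. There is an SDP with a bounded feasible set and with*

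$$n=N(2s+\ell)+1,\qquad K=0,\qquad h\le4s+\ell,\qquad \chi\le2s,$$

*for which some local minimum $R$ of $(N_r)$ satisfies $C\bullet RR^T>f_{\delta'}$ whenever $0\le\delta'<1$ and $\delta'/(1-\delta')<s\ell/(72r)$.*

**Proof.** The indices consist of clusters $V_1,\dots,V_N,V_1',\dots,V_N'$ of size $s$, pin sets $Q_1,\dots,Q_N$ of size $\ell$, and one slack index. The constraints are:

- $X_{jj}=1$ for every pin $j$;
- $X_{jk}=0$ for $j\in Q_i$ and $k\in V_i$, $i=1,\dots,N$;
- the diagonal entries at all indices other than pins sum to $1$.

Let the $i$-th rows of $F,F'\in\Re^{N\times r}$ be the sums of the rows of $R$ over $V_i$ and over $V_i'$. With $\theta=1+1/(36N)$, define $C$ by

$$C\bullet RR^T=\|F\|^2+\|F'\|^2-2\theta\,(W^TF)\bullet F'.$$

In the sparsity graph, each cluster is a clique joined to at most three clusters of the other kind, and $V_i$ is also joined to $Q_i$. Hence $h\le4s+\ell$. Using $s$ colors on the clusters $V_i$ and $s$ other colors elsewhere gives $\chi\le2s$.

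Define a feasible $R$ as follows. The cluster rows are zero, and the slack row is a unit vector. The rows in each $Q_i$ are $\ell$ distinct standard basis vectors, chosen so that every basis vector occurs in some $Q_i$. The objective value is $0$.

Let $\Pi_i$ be the projector onto the span of the rows in $Q_i$. At $R$ we have $\sum_i\Pi_i\succeq I$. The rows in each $Q_i$ are independent, so the $\Pi_i$ vary continuously, and $\sum_i\Pi_i\succeq I/2$ at all nearby points. At a nearby feasible point we also have $\Pi_iF_i=0$. Thus, for every unit vector $z$,

$$z^TF^Te=\sum_iF_i^T(I-\Pi_i)z\le\|F\|\,(N-1/2)^{1/2}.$$

By (12), $\|W^TF\|^2\le(1-1/(18N))\|F\|^2$. Since $(1+x)^2(1-2x)\le1$ for $x\ge0$, the objective at that point is at least

$$\|F\|^2-\theta^2\|W^TF\|^2\ge0.$$

So $R$ is a local minimum.

Finally, let $Z$ be block diagonal, with block $((1-\delta')J+\delta'I)/(4Ns)$ on the union of the clusters, the identity on the pins, and $1/2$ at the slack index. It is feasible, $Z\succeq\delta'\operatorname{dg}(Z)$, and

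$$C\bullet Z=\frac12\Big(\delta'-(1-\delta')\frac{s}{36N}\Big).$$

As $N\le2r/\ell$, this is negative in the stated range. ■

To compare this with Theorem 2.5, fix an integer $h_0\ge8$, a number $2\le\chi_0\le h_0$, and $r\ge h_0$. Choose

$$\ell=\lceil h_0/2\rceil,\qquad s=\min\{\lfloor\chi_0/2\rfloor,\lfloor h_0/8\rfloor\}.$$

Then $h\le h_0$, $\chi\le\chi_0$, and $s\ell\ge\chi_0h_0/32$. For a prescribed $0<\delta'\le1/2$, the bound $C\bullet RR^T\le f_{\delta'}$ therefore fails on this class whenever

$$h_0\le r<\frac{\chi_0h_0}{4608\,\delta'},$$

and it holds whenever $r\ge\chi_0h_0/\delta'$.

The bound also fails, for every $\delta'<1$, when $r\le2h_0-4$. To see this, use two clusters of size one, and attach to them pins carrying complementary halves of the standard basis. Take the objective $X_{11}+X_{22}-2\theta X_{12}$ with $\theta>1/(1-\delta')$. At feasible points close enough to the one with $R_1=R_2=0$, the pins force $|R_1^TR_2|\le\|R_1\|\|R_2\|/\theta$. That point is thus a local minimum of value $0$, while the matrix $Z$ above has negative value. Hence the rank in Theorem 2.5 is optimal up to an absolute constant, and the hypothesis $r>2h$ is optimal up to an additive one.

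With $s=\ell=1$, Theorem 4.1 gives a nonoptimal local minimum at rank $(n-1)/3$ on a bipartite graph of maximum degree at most $4$.

### 4.2 The Lovász theta SDP

The theta number [15] of $G$ is

$$\vartheta=\max\{J\bullet X:\operatorname{trace}X=1,\ X_{ij}=0\ (ij\in E),\ X\succeq0\}.$$

This is (1) with $C=-J$, sparsity graph $G$, and $K=J$. We call $J\bullet RR^T$ the *value* of a feasible $R$. Every matrix $C-\mathcal A^*y$ has the form $tI-J+Y$, where $Y$ is supported on $G$ and has zero diagonal. The matrix $I/n$ is feasible and the dual is strictly feasible. Hence (10) and Theorem 3.1 apply to every graph as soon as $r>2h$.

Because the edge constraints are homogeneous, the value can be bounded without the correction of Proposition 2.2. Relative gap bounds at second-order KKT points of this problem are studied in [22]. We need a bound that treats each vertex separately and does not presuppose multipliers.

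Let $d_i$ be the degree of vertex $i$, and put $w_i=\max\{0,1-(d_i+1)/r\}$.

**Proposition 4.2** *For every $r\ge1$, the value of every local minimum of $(N_r)$ is at least $\sum_{i\in U}w_i$ for each stable set $U$. It is also at least*

$$\max\{(1-h/r)\,\vartheta,\ \ (1-1/r)\,\vartheta-|E|/r\}.$$

**Proof.** Consider a unit vector $c$ and vectors $z_i$ such that $z_i^Tz_j=0$ on edges and $c^Tz_i=\|z_i\|^2=:x_i$. We show that the value is at least $\kappa=\sum_iw_ix_i$, and we may assume $\kappa>0$.

Along the sequence of Lemma 2.4, write $\tilde S=tI-J+Y$ and apply Lemma 2.1 with $P_i$ of rank $rw_i$. The matrix $T-rww^T$ is the Gram matrix of the $P_i-w_iI$, so it is positive semidefinite. The Gram matrix $Z$ of the $z_i$ vanishes on $E$. Taking its inner product with $(\tilde S+\omega I)\circ T$ gives

$$(t+\omega)\,r\kappa\ \ge\ T\bullet Z\ \ge\ r\Big\|\sum_iw_iz_i\Big\|^2\ \ge\ r\kappa^2.$$

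Thus $t\ge\kappa-\omega$. Since $y=0$, the number $Y\bullet RR^T$ is $\sigma$ times the sum of the squared edge residuals, and it is nonnegative. Therefore

$$J\bullet RR^T\ge(\kappa-\omega)\|R\|^2-\omega\|R\|,$$

and the right side tends to $\kappa$.

For a stable set $U$, take $z_i=c$ on $U$ and $z_i=0$ elsewhere.

For the other bounds, write an optimal $X$ as the Gram matrix of vectors $u_i$. Let $c$ be the direction of $\sum_iu_i$, and let $z_i$ be the projection of $c$ onto the span of $u_i$. Then $\sqrt\vartheta=\sum_iz_i^Tu_i\le(\sum_ix_i)^{1/2}$. Also $x_i+x_j\le1$ on edges, so $\sum_id_ix_i\le|E|$. Both bounds follow. ■

This estimate determines the worst case above the rank $\bar r$.

**Theorem 4.3**

*(a) For every positive multiple $r$ of $4$, there is a graph with $\bar r=r$ and $\vartheta>n/5$ for which $(N_r)$ has a local minimum of value $2$.*

*(b) Let $4\sqrt\mu\le r\le\mu/4$. Let $\Gamma$ be the supremum of $\vartheta/(J\bullet RR^T)$ over all graphs with at most $\mu$ edges and all local minima $R$ of $(N_r)$. Then*

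$$1+\frac{\mu^2}{12r^3}\le\Gamma\le1+\frac{21\mu^2}{r^3}.$$

**Proof.** Split $r$ pin vertices into $q\le r$ groups whose sizes differ by at most one. Add one free vertex to each group, and make each enlarged group a clique. Add $a$ further vertices, each adjacent to exactly the pins. These and the free vertices form a stable set, so $\vartheta\ge q+a$.

Give pin $j$ the row $e_j/\sqrt{rq}$. Give each free vertex the row that makes its clique sum to $e/\sqrt{rq}$, and give the $a$ remaining vertices zero rows. This point is feasible and has value $q$.

At any nearby feasible point the pins span $\Re^r$, so the $a$ remaining rows still vanish. Let $s_1,\dots,s_q$ be the sums of the rows over the cliques. Orthogonality within each clique gives

$$\Big\|\sum_js_j\Big\|^2\le q\sum_j\|s_j\|^2=q\|R\|^2=q.$$

Hence the point is a local minimum.

For (a), take $q=2$ and $a=r/4$. Then $m=|E|+1=r(r+1)/2+1$, so $\bar r=r$. Also $n=5r/4+2$ and $\vartheta\ge r/4+2>n/5$.

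For the lower bound in (b), take $q=\lceil2r^2/\mu\rceil$ and $a=\lfloor\mu/(2r)\rfloor$. Then $q\le r$, and the graph has at most $r^2/(2q)+r+ar\le\mu$ edges. Since $q\le3r^2/\mu$ and $a\ge\mu/(4r)$, the ratio is at least $1+a/q\ge1+\mu^2/(12r^3)$.

For the upper bound, suppose first that $n\le r$. Write $R=X^{1/2}O$, where $X=RR^T$ and $OO^T=I$. Each feasible $X'$ near $X$ has the factor $X'^{1/2}O$ near $R$. So $X$ is a local, and hence a global, optimum of the SDP.

Now let $n>r$, and note that the hypotheses imply $r\ge64$. A vertex with $w_i<1/2$ has degree at least $r/4$, and there are at most $8\mu/r\le r/2$ such vertices. By Turán's theorem, the other vertices contain a stable set of size at least

$$\frac{(r/2)^2}{r/2+2\mu}\ge\frac{r^2}{10\mu}.$$

By Proposition 4.2, the value $t$ of a local minimum is at least $r^2/(20\mu)$, and

$$(1-1/r)\,\vartheta\le t+\mu/r\le t\,(1+20\mu^2/r^3).$$

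The bound follows from $r\ge64$ and $\mu^2/r^3\ge16/r$. ■

#### 4.2.1 When the local minima are global

Condition (10) is stronger than a bound on the value. Combined with a spectral gap, it forces exact optimality. A comparable criterion for maxcut-type SDPs is given in [20].

**Theorem 4.4** *Let $U$ be a stable set of size $\alpha$, and let $u$ be its indicator vector divided by $\sqrt\alpha$. Suppose some $Y^*$, supported on $G$ and with zero diagonal, satisfies*

$$S^*:=\alpha I-J+Y^*\succeq\lambda(I-uu^T),\qquad\lambda>0.$$

*If $r>(2+\chi\alpha/\lambda)h$, then $RR^T=uu^T$ at every local minimum of $(N_r)$. The same holds at every limit point of the algorithm of Section 3 with $\omega_k\to0$.*

**Proof.** In either case (10) holds for some $S=tI-J+Y$, and it reads $SR=0$, $S\succeq-\varepsilon tI$. With $X=RR^T$, the equation $S\bullet X=0$ gives $t=J\bullet X\ge0$. Hence

$$\alpha-t=S^*\bullet X\ge\lambda(1-u^TXu)\ge0.$$

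Let $Q$ be the projector onto the orthogonal complement of the range of $R$. Then $S=QSQ$, and $X\preceq I-Q$ because $\operatorname{trace}X=1$. Therefore

$$\alpha-t=-u^TSu\le\varepsilon t\|Qu\|^2\le\varepsilon\alpha(1-u^TXu).$$

The hypothesis on $r$ says that $\varepsilon\alpha<\lambda$. Thus $u^TXu=1$, and $X=uu^T$. ■

To apply this, we use a dual solution of the kind introduced by Feige and Krauthgamer [10].

**Corollary 4.5** *There are absolute constants $c_0,c_1$ with the following property. Let $np\ge\log^2n$ and $p\le1/2$. Obtain $G$ from the random graph $G(n,p)$ by deleting all edges inside a fixed set $U$ of size $\alpha\ge c_0\sqrt{n/p}$. With probability tending to $1$ as $n\to\infty$, the conclusion of Theorem 4.4 holds for all $r\ge c_1(np)^{3/2}$.*

**Proof.** Let $A$ be the adjacency matrix before the deletion, and put $B=A-pJ$. For $np\ge\log n$, it is known that $\|A-\mathbb EA\|_2=O(\sqrt{np})$ with probability tending to $1$ [13, Theorem 5.2]. The same bound then holds for $\|B\|_2$.

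For $j\notin U$, let $k_j$ be the number of neighbors of $j$ in $U$. Since $\alpha p\ge c_0\log n$, Chernoff's inequality shows that, for large $c_0$ and with probability tending to $1$, we also have $\Delta\le2np$ and all $k_j\ge\alpha p/2$.

The matrix $(\|B\|_2I-B)/(1-p)$ is positive semidefinite, has constant diagonal, and equals $-1$ on every edge. Hence $\chi=O(\sqrt{np})$.

Put $Y^*_{ij}=1/p$ on edges outside $U$, and $Y^*_{ij}=Y^*_{ji}=\alpha/k_j$ on edges with $i\in U$, $j\notin U$. Then $S^*=\alpha(I-uu^T)+\Xi$, where $\Xi$ has the following blocks:

- it vanishes on $U\times U$;
- it equals $B/p$ on $U^c\times U^c$;
- its $j$-th column in $U\times U^c$ is $\alpha/k_j$ times the projection, orthogonal to $u$, of the same column of that block of $B$.

Consequently $\Xi u=0$ and $\|\Xi\|_2\le3\|B\|_2/p\le\alpha/2$ for large $c_0$. Theorem 4.4 applies with $\lambda=\alpha/2$. ■

For $np=\log^2n$, rank $O(\log^3n)$ therefore suffices, while $\bar r$ has order $\sqrt n\log n$ when $\alpha\le n/2$.

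## 5 Final Remarks

We have shown that the degree and the strict vector chromatic number of the sparsity graph control how much a local minimum of $(N_r)$ can lose. The number of constraints, which governs the existence of low-rank optimal solutions, does not enter this rank bound. The same second-order argument supplies multipliers at degenerate local minima and keeps the multipliers of the augmented Lagrangian algorithm bounded.

The results have three limitations. First, the general guarantee is approximate, as Theorem 4.1 shows it must be, and it is informative only when (4) is feasible. Second, a single dense constraint, such as $J\bullet X=0$ in the minimum bisection relaxation, makes $\Delta=n-1$. An extension to sparse constraints together with a few dense low-rank ones would be valuable. Third, Theorem 3.1 requires second-order points, which the limited memory BFGS method of [6] does not by itself guarantee, and it gives no rate of convergence.

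The best constant in (3) is not known. Nor do we know whether the factor $\chi$, which is necessary in Theorem 2.5, is also necessary in Theorem 4.4.
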